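\documentclass[aip,jmp,amsmath,amssymb,preprint,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Variable length trajectory hybrid Monte Carlo at the cost of average curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variable step sizes are meant to let hybrid Monte Carlo (HMC) pay for the curvature it typically meets. Efficiency guarantees for HMC, however, depend on the worst curvature anywhere in the configuration space. This article proves a guarantee in terms of averages. Suppose that the target has Poincar\'e constant $C_P$ and that the Hessian of its potential lies between $-L_-(q)$ and $L(q)$, where $L_-\le L$ and the corresponding length scales are Lipschitz. Neither function needs to be bounded. We construct a variable length trajectory HMC that produces an effective sample, for every square integrable observable, in $O(K)$ units of integrator time, where $K=\E\sqrt{(1+C_PL)(1+C_PL_-)}$. The square root acceleration of HMC therefore holds for targets that are log-concave only on average. A second version has no discretization error and uses $O(\sqrt d\,K)$ evaluations of the potential and force in dimension $d$. We also exhibit targets on which every algorithm needs $K$ evaluations up to logarithmic factors, and show that the mean defining $K$ cannot be replaced by any lower moment. The guarantees extend to weighted Poincar\'e inequalities.
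\end{abstract}

\maketitle

\section{Introduction}

Many distributions $\rho(q)\propto\exp(-U(q))$ in molecular simulation and Bayesian statistics have length scales that differ greatly from one region to another. Hybrid Monte Carlo\cite{duane} (HMC) explores such a distribution by integrating Newton's equations. With a constant step size, the stiffest region dictates the cost everywhere, however little probability it carries.

Nishimura and Dunson\cite{vlt} addressed this problem with variable length trajectory compressible HMC (VLT-CHMC), which lets both the step size and the number of steps depend on the trajectory while retaining detailed balance. Later proposals include locally adaptive leapfrog schemes,\cite{walnuts,tran} state dependent refreshment rates,\cite{kleppe} and time-changed dynamics.\cite{gthmc,leroy,bertazzi} The expectation behind these methods is that the cost of a sample should be an average of local costs. Detailed balance and high acceptance rates do not establish this, since they say nothing about how quickly the chain forgets its past.

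The quantitative theory instead relies on uniform bounds. If $\rho$ has Poincar\'e constant $C_P$ and $\nabla^2U\succeq-L_-I$ for a constant $L_-$, randomized HMC\cite{rhmc} relaxes in time $O(\sqrt{C_P(1+C_PL_-)})$.\cite{luwang,eberle} Related estimates replace the lower bound on the Hessian by a global growth condition, again with worst case constants.\cite{caoluwang} When $\|\nabla^2U\|\le L$, recent samplers need about $\sqrt\kappa\,d^{1/4}$ force evaluations from a warm start for strongly log-concave targets of condition number $\kappa$,\cite{proxbps} and $C_PL$ times a subpolynomial factor without convexity.\cite{guo} One narrow non-convex region can make all of these bounds arbitrarily large or inapplicable.

This article replaces both $L$ and $L_-$ by functions of the position and proves that only an average of them matters. The algorithm takes its step size from the local curvature and its trajectory length from the local \emph{negative} curvature. It also adds the logarithm of the trajectory length to the potential, which compensates for the slow progress of short trajectories. To our knowledge, this gives the first accelerated spectral gap bound for HMC in terms of average curvature. The gain over the uniform bounds can be exponential.

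The use of a test function linear in the momentum, built from a resolvent, comes from Dolbeault, Mouhot and Schmeiser.\cite{dms} Combining such functions with Bochner's identity to obtain sharp rates is due to Refs.~\onlinecite{caoluwang,luwang,eberle}. The new ingredients here are a Bochner inequality that is rescaled at every point, a sampler matched to it, and an exactly simulable dynamics for which the inequality survives with no loss in dimension.

Section~\ref{sec:review} reviews time-rescaled dynamics and states the assumptions. Section~\ref{sec:main} presents the two algorithms, their guarantees, and a lower bound for all algorithms. Section~\ref{sec:examples} treats an energy barrier and Neal's funnel. The proofs are in the appendices. Throughout, $x\lesssim y$ means $x\le Cy$ for a universal constant $C$, and $x\asymp y$ means that both $x\lesssim y$ and $y\lesssim x$ hold.

\section{Review of time-rescaled dynamics and assumptions}
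\label{sec:review}

\subsection{Variable step sizes and trajectory lengths}

A variable step size integrator with a \emph{step size controller} $g(q)$ takes steps of duration about $g(q)\Delta s$. It thus advances uniformly in the rescaled time $\int{\rm d}t/g$, which we call the \emph{integrator time}. As $\Delta s\to0$, the number of steps is asymptotic to the integrator time divided by $\Delta s$.

The main observation of Ref.~\onlinecite{vlt} is that a trajectory need not be terminated according to this same clock. We will terminate it according to $\int{\rm d}t/\ell$, where $\ell(q)$ is a second function that we call the \emph{length controller}.

\subsection{Assumptions on the target and controllers}

Let $\rho=e^{-U}$ be a smooth positive probability density on a connected open set $\Omega\subset\RR^d$. The algorithms only need $U$ up to an additive constant. Let $a$ be a smooth positive function and put $W=U-\log a$. We assume the weighted Poincar\'e inequality
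\begin{equation}
\label{eq:A1}
\Var_\rho(f)\le\E_\rho\big[a|\nabla f|^2\big],\qquad f\in C_c^\infty(\Omega).
\end{equation}
The controllers $g$ and $\ell$ are assumed to be $1$-Lipschitz, with $\ell$ smooth, and to satisfy at every point
\begin{equation}
\label{eq:A2}
-\ell^{-2}I\preceq\nabla^2W\preceq g^{-2}I,\qquad
0<g\le\ell\le\min\{\sqrt a,\ {\rm dist}(\cdot,\Omega^c)\}.
\end{equation}
The last assumption is that
\begin{equation}
\label{eq:K}
K=\E_\rho\Big[\frac{a}{g\,\ell}\Big]<\infty .
\end{equation}
The functions $a,g,\ell$ are inputs to the algorithms, just as the constants $C_P,L,L_-$ are in the uniform theory. No bound on the third derivatives or on the growth of $U$ is required.

\subsection{Example: local condition numbers}
\label{sec:local}

Suppose that $\Omega=\RR^d$, that \eqref{eq:A1} holds with a constant $a=C_P$, and that
\[
-L_-(q)I\preceq\nabla^2U(q)\preceq L(q)I,\qquad 0\le L_-\le L.
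\]
Suppose also that $L^{-1/2}$ and $L_-^{-1/2}$ are smooth and $1$-Lipschitz; the choice $L_-\equiv0$ is allowed. Then $g=(L+C_P^{-1})^{-1/2}$ and $\ell=(L_-+C_P^{-1})^{-1/2}$ are valid controllers. In terms of the local condition numbers $\kappa=1+C_PL$ and $\kappa_-=1+C_PL_-$,
\begin{equation}
\label{eq:kappa}
K=\E_\rho\sqrt{\kappa\,\kappa_-}\le(\E_\rho\kappa)^{1/2}(\E_\rho\kappa_-)^{1/2}.
\end{equation}
For constant $L$ and $L_-$, this is the known relaxation time divided by the step size. In general $K\lesssim\sqrt{\E_\rho\kappa}$ as soon as $\E_\rho\kappa_-\lesssim1$, which is the sense in which log-concavity is needed only on average.

\section{HMC at the cost of average curvature}
\label{sec:main}

\subsection{Hamiltonian trajectories}

\subsubsection{Motivation: matching trajectories to a diffusion}

By \eqref{eq:A1}, the diffusion with Dirichlet form $\E_\rho[a|\nabla f|^2]$ relaxes in unit time. Near $q$, negative curvature has little effect on a trajectory for a time of order $\ell(q)$. The trajectory travels a distance of order $\ell(q)$ in each unconfined direction, which takes the diffusion a time $\ell^2/a$. To keep pace with the diffusion, trajectories should therefore be started at the rate $a/\ell^2$. Their starting points then have the intensity
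\begin{equation}
\label{eq:nu}
\nu({\rm d}q)=\frac{a}{\ell^2}\,\rho\dd q=\frac{e^{-W}}{\ell^2}\dd q .
\end{equation}
The total mass of $\nu$ is at most $K$.

Rescaling the time by ${\rm d}s={\rm d}t/\ell$ divides the invariant density of a Hamiltonian flow by $\ell$. This supplies only one of the two factors of $1/\ell$ in \eqref{eq:nu}. The other has to be placed in the potential, which leads to the Hamiltonian
\begin{equation}
\label{eq:H}
H(q,p)=W(q)+\log\ell(q)+\tfrac12|p|^2 .
\end{equation}
Each trajectory uses about $\ell/g$ units of integrator time, which explains the formula for $K$.

\subsubsection{Algorithm: a variable number of variable length trajectories}

\begin{algo}
\label{alg:main}
One transition from $q$ sets $T=0$ and repeats the following steps.
\begin{enumerate}
\item Add to $T$ an exponential random variable with mean $\ell(q)^2/a(q)$. If $T>1$, return $q$.
\item Draw $p\sim\mathcal N(0,I)$ and $s\sim{\rm Exp}(1)$. Follow Hamilton's equations for \eqref{eq:H} from $(q,p)$ until the time $\tau$ at which $\int_0^\tau{\rm d}t/\ell(q_t)=s$. Replace $q$ by $q_\tau$.
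\end{enumerate}
\end{algo}

The rule in Step~2 is the continuous form of the additive termination criteria of VLT-CHMC. Step~1 restores the original target, so no acceptance-rejection step is needed.

\subsubsection{Theory: detailed balance and spectral gap}

\begin{theorem}
\label{thm:ham}
Under the assumptions \eqref{eq:A1}--\eqref{eq:K}, Algorithm~\ref{alg:main} terminates almost surely from almost every $q$. Its transition kernel $\T$ satisfies detailed balance with respect to $\rho$, and
\begin{equation}
\label{eq:gap}
\Var_\rho(\T f)\le e^{-c}\Var_\rho(f),\qquad f\in L^2(\rho),
\end{equation}
with $c=1/90$. When $q\sim\rho$, the expected integrator time of one transition equals $K$.
\end{theorem}

The correlations of every square integrable observable thus decay at a universal geometric rate. A stationary run of $n$ transitions has effective sample size $\gtrsim n$, in every dimension.

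\subsection{Exactly simulable trajectories}

Theorem~\ref{thm:ham} concerns the exact flow, which is the regime $\Delta s\to0$ of the acceptance analysis in Ref.~\onlinecite{vlt}. We do not analyze a Metropolized leapfrog scheme with finite $\Delta s$. To count actual force evaluations, we instead replace the flow by a dynamics that can be simulated without error.

Introduce a height $y\in\RR$ with momentum $\xi$, and write $\bar p=(p,\xi)$. Let $\sigma>0$ be a parameter that stays fixed along each trajectory, and define
\begin{equation}
\label{eq:weta}
w=e^{W(q)-y},\qquad \eta=\log\frac{\sigma\ell(q)}{\sqrt d},\qquad
b=\Big(w\nabla W+(1+\eta)\frac{\nabla\ell}{\ell},\ -\sigma w\Big).
\end{equation}
The particle falls freely according to
\begin{equation}
\label{eq:flight}
\dot q=p,\qquad\dot p=0,\qquad\dot y=\sigma\xi,\qquad\dot\xi=-\sigma .
\end{equation}
It bounces at the rate $\lambda$ and is terminated at the rate $\gamma$, where
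\begin{equation}
\label{eq:rates}
\lambda=(b\cdot\bar p)_+,\qquad \gamma=\frac{1+w}{2\ell}.
\end{equation}
A bounce replaces $\bar p$ by $\bar p-2(b\cdot\bar p)b/|b|^2$. One may picture a ball bouncing on a softened graph of $W$, under a gravity adapted to $\ell$.

The bounces are those of the bouncy particle sampler,\cite{peters,bps} combined with a deterministic force as in Ref.~\onlinecite{adnr}. The auxiliary height is related to reflective slice sampling.\cite{slice} The events are generated by thinning\cite{lewis} over short windows, as in Ref.~\onlinecite{luluo}, except that here the window is a variable step size.

\begin{algo}
\label{alg:exact}
Run Algorithm~\ref{alg:main} with its Step~2 replaced by the following.
\begin{enumerate}
\item Draw $\bar p\sim\mathcal N(0,I_{d+1})$, $\eta\sim\mathcal N(0,1)$, and $w>0$ with density $(1+w)e^{-w}/2$. Determine $y$ and $\sigma$ from \eqref{eq:weta}. From now on $w$ and $\eta$ are functions of the state.
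\item Set $\Delta t=1/(4\Gamma)$, where
\[
\Gamma=(1+w+|\eta|)\,\omega,\qquad
\omega=|\nabla W\cdot p|+\frac{|p|}{g}+\sigma(1+|\xi|)+\frac1\ell .
\]
Draw $s\sim{\rm Exp}(1)$, put $t=\min\{s,1\}\Delta t$, and update
\[
(q,y,\xi)\leftarrow\big(q+tp,\ y+\sigma\xi t-\sigma^2t^2/2,\ \xi-\sigma t\big).
\]
\item If $s<1$, compute $\lambda$ and $\gamma$ at the new state. Bounce with probability $\lambda\Delta t$, terminate the trajectory with probability $\gamma\Delta t$, and otherwise do nothing. Unless the trajectory has terminated, go to Step~2.
\end{enumerate}
\end{algo}

Each step needs one \emph{evaluation}, by which we mean the values of $U,a,\ell$, their gradients, and $g$ at one point.

\begin{theorem}
\label{thm:exact}
Under the assumptions \eqref{eq:A1}--\eqref{eq:K}, the transition kernel of Algorithm~\ref{alg:exact} satisfies detailed balance with respect to $\rho$, and satisfies \eqref{eq:gap} with a universal constant $c>0$. When $q\sim\rho$, the expected number of evaluations in one transition is $\lesssim\sqrt d\,K$.
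\end{theorem}

If the initial density is at most $M\rho$, the same holds after each transition, and the total variation error after $n$ transitions is at most $\sqrt Me^{-cn/2}$. An error $\delta\le1/2$ is therefore reached with an expected number of evaluations
\begin{equation}
\label{eq:warm}
\lesssim M\sqrt d\,K\log(M/\delta).
\end{equation}
For uniformly smooth targets, Refs.~\onlinecite{proxbps,guo} have a better dependence on $d$. The improvement in \eqref{eq:warm} is in the dependence on the curvature.

\subsection{Theoretical efficiency: a lower bound for all algorithms}

One may ask whether a better method could depend on a still weaker summary of the curvature, such as a lower moment or the median. The next result rules this out.

\begin{theorem}
\label{thm:lower}
For every sufficiently large $d$ there is a family of targets $\rho_\theta$ on $\RR^d\setminus\{0\}$ with the following properties.
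\begin{enumerate}
\item They satisfy \eqref{eq:A1}--\eqref{eq:K} with a common constant $a$ and a common controller $g=\ell$. A single density $\rho_0$ satisfies $\rho_0\lesssim\rho_\theta$ for all $\theta$.
\item They have $\log K\asymp d$, while $\E_{\rho_\theta}\big[(a/g^2)^{1-1/d}\big]\lesssim d^7$.
\item Consider any randomized algorithm that knows $a,g,\rho_0$ and can query the unnormalized potential with all its derivatives. If it samples every $\rho_\theta$ to within a sufficiently small universal total variation error, then for some $\theta$ its expected number of queries is $\gtrsim K/(\log K)^5$.
\end{enumerate}
\end{theorem}

On this family, Algorithm~\ref{alg:exact} started from $\rho_0$ needs $\lesssim K\sqrt{\log K}$ evaluations, so it is optimal up to logarithmic factors. Moreover, for a fixed $\alpha<1$, no algorithm has a cost polynomial in $d$ and $\E_\rho[(a/(g\ell))^\alpha]$. The theorem concerns the case $g=\ell$; we do not claim optimality for every ratio $\ell/g$.

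\section{Examples}
\label{sec:examples}

\subsection{An energy barrier in an ill-conditioned target}

Let $q=(x,z)\in\RR\times\RR^{d-1}$ and
\[
\rho(x,z)\propto(\epsilon^2+x^2)^{1/2}\,e^{-x^2/2}\,e^{-V(z)},\qquad I\preceq\nabla^2V\preceq L_0I,
\]
where $\epsilon=e^{-n}$ and $n\ge1$. The two modes are separated by a barrier of height $n+O(1)$. The Hardy inequality \eqref{eq:hardy} below, applied on both sides of $x=0$, and tensorization give $C_P\lesssim n$. Section~\ref{sec:local} applies with $L_-=(\epsilon^2+x^2)^{-1}$ and $L=L_0+L_-$. Since $\E_\rho\sqrt{L_-}\lesssim1$ and $\E_\rho L_-\lesssim n$,
\[
K\lesssim n\sqrt{L_0}+n^2 .
\]
The cost is polynomial in the barrier height and retains the square root dependence on $L_0$. With worst case curvatures in place of averages, \eqref{eq:kappa} would be $\gtrsim e^{2n}$.

Variable trajectory lengths alone cannot achieve this. The exact flow for $U+|p|^2/2$ conserves the energy $H_1$ of the first coordinate, where $e^{-H_1}$ is the stationary density of $(x,p_1)$. A change of the sign of $x$ requires $e^{-H_1}\lesssim\epsilon$. This event has probability $\lesssim\sqrt\epsilon\iint e^{-H_1/2}\lesssim e^{-n/2}$, whatever the termination rule. The term $\log\ell$ in \eqref{eq:H} removes this obstruction.

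\subsection{Neal's funnel}

Let $q=(v,x)$ with $v\sim\mathcal N(0,9)$ and $x=e^{v/2}z$, where $z\sim\mathcal N(0,I_{d-1})$.\cite{slice} This target has no unweighted Poincar\'e inequality, and its Hessian is unbounded both above and below. The Gaussian Poincar\'e inequality in $(v,z)$ gives
\[
\Var_\rho(f)\le\E_\rho\big[9(\partial_vf+x\cdot\nabla_xf/2)^2+e^v|\nabla_xf|^2\big],
\]
so \eqref{eq:A1} holds with $a=18(1+e^v+|x|^2)$. Put $F=1+e^{-v}(1+|x|^2)$. Differentiation shows that $\|\nabla^2W\|\le4F$ and $|\nabla\log F|\le\sqrt2$. Hence $g=\ell=F^{-1/2}/2$ are valid controllers, and $K=4\E_\rho[aF]\lesssim d^2$. Algorithm~\ref{alg:exact} yields an effective sample in $O(d^{5/2})$ evaluations, working in the original coordinates with scalar controllers only.

\appendix

\section{Justification of the algorithms}
\label{app:just}

\subsection{Reversibility of a trajectory}

We treat the Hamiltonian trajectory and the bouncing trajectory \eqref{eq:flight}--\eqref{eq:rates} together. Appendix~\ref{app:cost} verifies that Algorithm~\ref{alg:exact} simulates the latter.

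In the Hamiltonian case the state is $z=(q,p)$, the energy is \eqref{eq:H}, and $\lambda=0$, $\gamma=1/\ell$. In the bouncing case $z=(q,y,\log\sigma,\bar p)$ and
\[
H=y+w+\log\ell+\tfrac12\eta^2+\tfrac12|\bar p|^2 .
\]
The derivative of this energy along \eqref{eq:flight} is $\dot H=b\cdot\bar p$. In both cases, therefore, $\lambda=(\dot H)_+$. The flow preserves volume and is reversed by the momentum flip $R$. A bounce preserves volume and $H$, commutes with $R$, and changes the sign of $\dot H$.

Write $m({\rm d}q)=e^{-W}{\rm d}q$, and normalize $\mu\propto e^{-H}{\rm d}z$ so that its $q$-marginal is $m/\ell$. Conditionally on $q$, the momenta and $\eta$ are standard normal and $w$ is ${\rm Exp}(1)$, all independent. It follows that $\gamma\mu$ has $q$-marginal $\nu$, and that its conditional law given $q$ is the one used to start a trajectory. In this appendix, $\E$ denotes integration over trajectories started from the finite measure $\gamma\mu$.

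Consider a path started from $\mu$ that survives until time $t$ and bounces at $t_1<\dots<t_j$. Its weight is proportional to
\[
e^{-H(z_0)}\prod_i\lambda(z_{t_i-})\,\exp\Big(-\int_0^t(\lambda+\gamma)\Big)\dd z_0\dd t_1\cdots{\rm d}t_j .
\]
The reversed path $s\mapsto Rz_{t-s}$ has the same weight. Indeed, the rates at the bounces agree, the map $z_0\mapsto Rz_t$ preserves volume, and $\int_0^t(\lambda-\lambda\circ R)=H(z_t)-H(z_0)$.

Let $\tau$ be the lifetime of the trajectory, allowing for the moment an explosion. Reversing paths and integrating over $t$ gives, for $F\ge0$,
\[
\E\int_0^\tau F(z_t)\dd t=\int F(Rz)\,\mathbb P_z(\text{termination occurs before explosion})\,\mu({\rm d}z).
\]
The right side is finite for $F=|p|/\ell$, so $\int_0^\tau|\dot q|/\ell\dd t<\infty$ almost surely. Along a curve with this property $\log\ell$ is bounded, since $\ell$ is $1$-Lipschitz. The curve then has finite Euclidean length and, by \eqref{eq:A2}, stays in a compact subset of $\Omega$. In particular, the metric $|{\rm d}q|^2/\ell^2$ on $\Omega$ is complete.

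The momentum is bounded on bounded time intervals. This follows from energy conservation in the Hamiltonian case, and from $|\bar p_t|\le|\bar p_0|+\sigma t$ in the bouncing case. There is thus no explosion. As $\gamma\ge1/(2\ell)$ is bounded below along the path, termination is certain, and we obtain
\begin{equation}
\label{eq:occ}
\E\int_0^\tau F(z_t)\dd t=\int F\dd\mu .
\end{equation}
Multiplying the path weights by $\gamma(z_0)\gamma(z_t)$ also shows that $(z_0,z_\tau)$ and $(Rz_\tau,Rz_0)$ have the same law. The kernel $Q$ taking $q_0$ to $q_\tau$ is therefore reversible with respect to $\nu$. Its Dirichlet form is
\[
\En(f)=\int f(f-Qf)\dd\nu=\tfrac12\,\E\big(f(q_0)-f(q_\tau)\big)^2 .
\]

\subsection{From trajectories to transitions}
\label{app:clock}

The kernel $\T$ is the time one kernel of the process that jumps according to $Q$ at the rate $r=a/\ell^2={\rm d}\nu/{\rm d}\rho$. Since $Q$ preserves the finite measure $\nu$, Poincar\'e recurrence shows that $\sum_j1/r(q_j)=\infty$ along almost every jump chain. Hence the process does not explode.

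For bounded $f$, its semigroup $f_t=\T_tf$ solves $\partial_tf_t=r(Qf_t-f_t)$. The right side is dominated by $2r\|f\|_\infty\in L^1(\rho)$, so we may differentiate under the integral. For bounded $h$, the symmetry of $Q$ shows that $\int(\T_tf)(\T_{1-t}h)\dd\rho$ is constant in $t$. This is detailed balance. Similarly,
\[
\frac{\rm d}{{\rm d}t}\Var_\rho(f_t)=-2\En(f_t).
\]
To prove \eqref{eq:gap}, it therefore suffices to show that for all bounded $f$
\begin{equation}
\label{eq:goal}
\Var_\rho(f)\le(2/c)\,\En(f).
\end{equation}

In stationarity, trajectories start with intensity $r\rho=\nu$. The identity \eqref{eq:occ} thus gives the expected total of $\int F\dd t$ over all trajectories of one transition. For $F=1/g$ this total is $\int(g\ell)^{-1}{\rm d}m=K$, as stated in Theorem~\ref{thm:ham}.

\subsection{A lower bound on the Dirichlet form}

Let $G\varphi$ be the derivative of $\varphi$ along the flow plus $\lambda$ times its change at a bounce. Suppose that $\varphi$ is smooth and odd in the momentum, and that $\gamma\varphi$ and both parts of $G\varphi$ are $\mu$-integrable. This holds for the functions used below, by compact support in the positions and the finiteness of Gaussian moments. By \eqref{eq:occ}, the compensation formula applies for almost every $z$. Since termination occurs at the rate $\gamma$,
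\[
\E_z\varphi(z_\tau)-\varphi(z)=\E_z\int_0^\tau G\varphi(z_t)\dd t=\E_z\big[(G\varphi/\gamma)(z_\tau)\big].
\]
Put $\psi=\varphi-G\varphi/\gamma$. For bounded $f=f(q)$ we get
\[
\E[f(q_0)\psi(z_\tau)]=\E[f(q_0)\varphi(z_0)]=0 .
\]
Since $z_\tau$ has the law $\gamma\mu$, we also have $\E[f(q_\tau)\psi(z_\tau)]=-\int fG\varphi\dd\mu$. Subtracting the two identities and applying the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:dual}
\Big(\int f\,G\varphi\dd\mu\Big)^2\le2\,\En(f)\int\Big(\varphi-\frac{G\varphi}{\gamma}\Big)^2\gamma\dd\mu .
\end{equation}

\section{Derivation of the spectral gap}
\label{app:gap}

We use two standard facts. The first is Bochner's identity. For a smooth function $\Psi$ and a smooth compactly supported vector field $Y$, two integrations by parts give
\begin{equation}
\label{eq:bochner}
\int({\rm div}\,Y-\nabla\Psi\cdot Y)^2e^{-\Psi}
=\int\Big(\sum_{i,j}\partial_iY_j\,\partial_jY_i+Y^T\nabla^2\Psi\,Y\Big)e^{-\Psi}.
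\end{equation}
The second is that, on a complete Riemannian manifold equipped with a smooth positive measure, the weighted Laplacian is essentially self-adjoint on $C_c^\infty$ (Chapter~11 of Ref.~\onlinecite{grigoryan}). For matrices, $|\cdot|$ denotes the Frobenius norm.

\subsection{Hamiltonian trajectories}
\label{app:ham}

For $u\in C_c^\infty(\Omega)$ define
\[
\A u=\Delta u-\nabla W\cdot\nabla u,\qquad\Lambda=\ell^2\A,\qquad
J(u)=\int\big(|\nabla u|^2+\ell^2(\A u)^2\big)\dd m .
\]
Thus $J(u)=\langle u,-\Lambda u\rangle_\nu+\|\Lambda u\|_\nu^2$.

Apply \eqref{eq:bochner} with $\Psi=W$ and $Y=\ell\nabla u$. With $S=\ell\nabla^2u$, we have $\partial_iY_j=S_{ij}+\partial_i\ell\,\partial_ju$ and
\begin{align*}
{\rm div}\,Y-\nabla W\cdot Y&=\ell\A u+\nabla\ell\cdot\nabla u,\\
\textstyle\sum\partial_iY_j\,\partial_jY_i&\ge|S|^2-2|S||\nabla u|\ge\tfrac12|S|^2-2|\nabla u|^2,\\
Y^T\nabla^2W\,Y&\ge-|\nabla u|^2 .
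\end{align*}
Consequently $\frac12\int|S|^2{\rm d}m\le\int(2\ell^2(\A u)^2+5|\nabla u|^2)\dd m$, and so
\begin{equation}
\label{eq:hess}
\int\ell^2|\nabla^2u|^2\dd m\le10\,J(u).
\end{equation}

Now take $\varphi=p\cdot Y$ in \eqref{eq:dual}. Then
\[
G\varphi=\sum p_ip_j\,\partial_iY_j-(\nabla W+\nabla\ell/\ell)\cdot Y .
\]
Its mean over $p$ is exactly $\ell\A u$, because the force of the potential $\log\ell$ cancels the term $\nabla\ell\cdot\nabla u$. Hence $\int fG\varphi\dd\mu=\langle f,\Lambda u\rangle_\nu$. Its variance over $p$ is at most $2\sum(\partial_iY_j)^2\le4|S|^2+4|\nabla u|^2$. As $\varphi$ is odd and $G\varphi$ is even in $p$, \eqref{eq:hess} bounds the last integral in \eqref{eq:dual} by $45J(u)$. We have shown
\begin{equation}
\label{eq:key}
\langle f,\Lambda u\rangle_\nu^2\le C_0\,\En(f)\,J(u),\qquad u\in C_c^\infty(\Omega),
\end{equation}
with $C_0=90$.

The operator $\Lambda$ is the Laplacian of the complete metric $|{\rm d}q|^2/\ell^2$ with the measure $\nu$. Also $\rho\le\nu$, since $\ell^2\le a$. By essential self-adjointness, both \eqref{eq:key} and \eqref{eq:A1} extend to $u=(1-\Lambda)^{-1}f$. For this function $\langle f,-\Lambda u\rangle_\nu=J(u)$, so \eqref{eq:key} gives $J(u)\le C_0\En(f)$. Finally, $f=u-\Lambda u$ implies
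\[
\Var_\rho(f)\le2\Var_\rho(u)+2\|\Lambda u\|_\nu^2\le2J(u)\le2C_0\,\En(f).
\]
This is \eqref{eq:goal} with $c=1/C_0$, and completes the proof of Theorem~\ref{thm:ham}.

\subsection{Bouncing trajectories}

By the last paragraph, it is enough to establish \eqref{eq:key} with a universal $C_0$. We first prove an analogous estimate on $\Omega\times\RR$ and then remove the height variable.

\emph{Bochner inequality.} Put $\Psi=y+w$, $\tilde m=e^{-\Psi}{\rm d}q\,{\rm d}y$, $\tilde\nu=\tilde m/\ell^2$ and $k=\sqrt d/\ell$. The $q$-marginal of $\tilde m$ is $m$. The symbols $\nabla$ and $\Delta$ continue to act on $q$ only. Let $D_i=\partial_i$ for $1\le i\le d$, and let $D_0=k\partial_y$. For $u\in C_c^\infty(\Omega\times\RR)$ define
\begin{align*}
\tilde\A u&=\Delta u-w\nabla W\cdot\nabla u+k^2\big(\partial_y^2u-(1-w)\partial_yu\big),\\
\tilde J(u)&=\int\big(|Du|^2+\ell^2(\tilde\A u)^2\big)\dd\tilde m,\\
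h&=\ell\,(\nabla W\cdot\nabla u-k^2\partial_yu).
\end{align*}
Let $S$ now be the symmetric matrix of size $d+1$ with entries
\[
S_{ij}=\ell\,\partial_i\partial_ju,\qquad S_{i0}=\sqrt d\,\partial_i\partial_yu,\qquad S_{00}=\ell k^2\partial_y^2u\qquad(i,j\ge1).
\]
Apply \eqref{eq:bochner} on $\Omega\times\RR$ to $Y=(Y_q,Y_y)=(\ell\nabla u,\ \ell k^2\partial_yu)$. The expression squared on its left side is
\begin{equation}
\label{eq:div}
{\rm div}\,Y-Y_y-wh=\ell\tilde\A u+\nabla\ell\cdot\nabla u .
\end{equation}
We have $\partial_iY_y=k(S_{i0}-\partial_i\ell\,D_0u)$ and $\partial_yY_i=S_{i0}/k$. The sum on the right side of \eqref{eq:bochner} therefore equals
\[
|S|^2+2\sum_{i\ge1}\partial_i\ell\Big(\sum_{j\ge1}S_{ij}D_ju-S_{i0}D_0u\Big)+(\nabla\ell\cdot\nabla u)^2
\ \ge\ \tfrac12|S|^2-2|Du|^2 .
\]
The term containing the Hessian of $\Psi$ equals
\[
wh^2+w\ell^2\,\nabla u^T\nabla^2W\,\nabla u\ \ge\ wh^2-w|Du|^2 .
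\]
To control the unbounded factor $w$, note that $\partial_ye^{-\Psi}=(w-1)e^{-\Psi}$ and that $\partial_yD_ju=S_{0j}/\sqrt d$ for all $j\ge0$. Thus
\begin{equation}
\label{eq:w}
\int(w-1)|Du|^2\dd\tilde m=-\int\partial_y|Du|^2\dd\tilde m\le\int\big(\tfrac14|S|^2+4|Du|^2\big)\dd\tilde m .
\end{equation}
These estimates together give $\int(\frac14|S|^2+wh^2)\dd\tilde m\le9\tilde J(u)$. Using \eqref{eq:w} once more,
\begin{equation}
\label{eq:hess2}
\int\big(|S|^2+wh^2+w|Du|^2\big)\dd\tilde m\lesssim\tilde J(u).
\end{equation}

\emph{Test function.} Take $\varphi=\bar p\cdot X$ with $X=(Y_q,Y_y/\sigma)$. Recall that $\sigma=ke^\eta$ is constant along a trajectory. The derivative of $\varphi$ along \eqref{eq:flight} is $\bar p^{\,T}M\bar p-Y_y$, where the index $0$ corresponds to $\xi$ and, for $i,j\ge1$,
\begin{align*}
M_{ij}&=S_{ij}+\partial_i\ell\,D_ju,&M_{0j}&=e^\eta S_{0j},\\
M_{i0}&=e^{-\eta}(S_{i0}-\partial_i\ell\,D_0u),&M_{00}&=S_{00}.
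\end{align*}
Note that ${\rm tr}\,M={\rm div}\,Y$. The bounces contribute $-2\zeta_+^2\,b\cdot X$ to $G\varphi$, where $\zeta=b\cdot\bar p/|b|$ is standard normal given the other variables, and
\[
b\cdot X=wh+(1+\eta)\nabla\ell\cdot\nabla u .
\]
By \eqref{eq:div},
\[
G\varphi=\ell\tilde\A u-\eta\,\nabla\ell\cdot\nabla u+(\bar p^{\,T}M\bar p-{\rm tr}\,M)-(2\zeta_+^2-1)\,b\cdot X .
\]
The last three terms have mean zero over $(\eta,\bar p)$. The mean square of $G\varphi$ over these variables is $\lesssim\ell^2(\tilde\A u)^2+|Du|^2+|S|^2+w^2h^2$, and that of $\varphi$ is $\lesssim\ell^2|Du|^2$.

The $(q,y)$-marginal of $\mu$ is $\tilde m/\ell$, and $\gamma=(1+w)/(2\ell)$. Hence \eqref{eq:hess2} gives
\[
\int\Big(\gamma\varphi^2+\frac{(G\varphi)^2}{\gamma}\Big)\dd\mu
\lesssim\int\Big((1+w)|Du|^2+\ell^2(\tilde\A u)^2+|S|^2+\frac{w^2h^2}{1+w}\Big)\dd\tilde m\lesssim\tilde J(u).
\]
This estimate is the reason for the factor $1+w$ in the termination rate. With $\tilde\Lambda=\ell^2\tilde\A$, the inequality \eqref{eq:dual} becomes
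\[
\langle f,\tilde\Lambda u\rangle_{\tilde\nu}^2\lesssim\En(f)\,\tilde J(u).
\]
The operator $\tilde\Lambda$ is the Laplacian of the complete product metric $|{\rm d}q|^2/\ell^2+{\rm d}y^2/d$ with the measure $\tilde\nu$. As in Appendix~\ref{app:ham}, it follows that
\begin{equation}
\label{eq:v}
\tilde J(v)\lesssim\En(f)\qquad\text{for }v=(1-\tilde\Lambda)^{-1}f .
\end{equation}

\emph{Removing the height.} Let $u\in C_c^\infty(\Omega)$ depend on $q$ only. Write
\[
\A u=(\Delta u-w\nabla W\cdot\nabla u)+(w-1)\nabla W\cdot\nabla u .
\]
Integrating the first part by parts in $q$ and the second in $y$ gives
\[
\langle v,\Lambda u\rangle_{\tilde\nu}
=-\int\Big(\nabla v\cdot\nabla u+D_0v\,\frac{\ell\,\nabla W\cdot\nabla u}{\sqrt d}\Big)\dd\tilde m .
\]
This holds first for smooth compactly supported $v$, and then by approximation for the function in \eqref{eq:v}. Since $|\Delta u|\le\sqrt d\,|\nabla^2u|$, we have
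\[
\ell\,|\nabla W\cdot\nabla u|/\sqrt d\le\ell|\A u|+\ell|\nabla^2u| .
\]
By \eqref{eq:hess}, therefore, $\langle v,\Lambda u\rangle_{\tilde\nu}^2\lesssim\tilde J(v)J(u)$. Moreover $f-v=-\tilde\Lambda v$, so that $\langle f-v,\Lambda u\rangle_{\tilde\nu}^2\le\tilde J(v)J(u)$. Together with \eqref{eq:v}, these two bounds prove \eqref{eq:key} with a universal constant.

\section{Derivation of the number of evaluations}
\label{app:cost}

Consider one step of Algorithm~\ref{alg:exact}, and let the subscript $t$ denote values after a flight of duration $t\le\Delta t\le1/(4\omega)$. Then $|q_t-q|\le g/4$, so $q_t\in\Omega$ and both $g_t/g$ and $\ell_t/\ell$ lie in $[3/4,5/4]$. By \eqref{eq:A2} and \eqref{eq:flight},
\[
|\nabla W(q_t)\cdot p-\nabla W(q)\cdot p|\le\frac{16\,t|p|^2}{9g^2}\le\frac{4|p|}{9g},\qquad|\xi_t-\xi|\le\frac14 .
\]
Hence $\omega/3\le\omega_t\le2\omega$. The derivative of $\log w_t$ is at most $\omega_t$ in absolute value, so $|\log(w_t/w)|\le1/2$. Also $|\eta_t-\eta|\le1/3$. It follows that
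\[
\Gamma/5\le\Gamma_t\le4\Gamma .
\]

The definitions give $\lambda+\gamma\le\Gamma$ at every state. The constant $1/\Delta t=4\Gamma$ therefore dominates the total event rate throughout the step, and Steps~2 and~3 are an exact thinning of \eqref{eq:rates}.

Given the past, the expectation of $\int\Gamma_t\dd t$ over one step is at least $(1-e^{-1})/20>1/32$. By \eqref{eq:occ} and Appendix~\ref{app:clock}, the expected number of steps in a stationary transition is at most
\begin{equation}
\label{eq:steps}
32\int\Gamma\dd\mu\lesssim\int\Big(|\nabla W|+\frac{\sqrt d}{g}\Big)\frac{{\rm d}m}{\ell}
=\int\frac{|\nabla W|}{\ell}\dd m+\sqrt d\,K .
\end{equation}

It remains to bound the force. By completeness, there are compactly supported Lipschitz cutoffs $0\le\chi\le1$ that increase to $1$ and satisfy $|\nabla\chi|\le1/\ell$. Put $\vartheta=\chi^2g/\ell$, so that $|\nabla\vartheta|\le4\chi/\ell$, and let $B=\int\vartheta|\nabla W|^2{\rm d}m$. The Cauchy--Schwarz inequality gives $\int\chi|\nabla W|\ell^{-1}{\rm d}m\le\sqrt{BK}$. Integrating by parts and using $\Delta W\le d/g^2$,
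\[
B=\int(\vartheta\,\Delta W+\nabla\vartheta\cdot\nabla W)\dd m\le dK+4\sqrt{BK}.
\]
Thus $B\le(2d+16)K$. Letting $\chi\uparrow1$ shows that \eqref{eq:steps} is $\lesssim\sqrt d\,K$. This completes the proof of Theorem~\ref{thm:exact}.

\section{Derivation of the lower bound}
\label{app:lower}

Hiding probability in a region that queries rarely hit is a standard device; see, for example, Ref.~\onlinecite{hezhang}. Here the region is a narrow cone that joins the rest of the target at a very small length scale.

\subsection{Construction}

Write $q=rx$ with $|x|=1$, and let ${\rm d}x$ be the uniform probability measure on the sphere. For a unit vector $\theta$, let $1/N$ be the measure of the cap $\{x\cdot\theta\ge1/2\}$. The standard cap estimates\cite{ball} give $e^{d/8}\le N\le2^d$. The density of $t=x\cdot\theta$ is proportional to $(1-t^2)^{(d-3)/2}$ and varies by a bounded factor on $|t-1/2|\le1/d$. The enlarged cap $\{x\cdot\theta\ge1/2-1/d\}$ therefore has measure $\lesssim1/N$.

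Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ above $1/2$ and $0$ below $1/2-1/d$, with $|\chi'|\lesssim d$ and $|\chi''|\lesssim d^2$. Put $\epsilon=e^{-d^2}$. Choose a smooth non-increasing $\beta(r)$ that equals $1$ for $r\le\epsilon$ and $0$ for $r\ge2\epsilon$, with $|\beta'|\lesssim1/r$ and $|\beta''|\lesssim1/r^2$. Define the unnormalized potentials by
\[
e^{-U_\theta(q)}=r^{2-d}A(r,x)\,\frac{re^{-r}}{\epsilon+r},\qquad
A(r,x)=N^{\beta(r)+(1-\beta(r))\chi(x\cdot\theta)} .
\]
Define $U_0$ and $\rho_0$ in the same way with $\chi\equiv0$. In polar coordinates, $\rho_\theta$ is proportional to $\pi_x(r)\dd r\dd x$, where
\[
\pi_x(r)=A(r,x)\,\frac{r^2e^{-r}}{\epsilon+r}.
\]
For $r\ge2\epsilon$ we have $\int A\dd x\asymp1$, and the region $r\le2\epsilon$ has mass $\lesssim N\epsilon^2$. The total mass $\iint\pi_x$ is thus $\asymp1$, and the same holds when $\chi\equiv0$. It follows that $\rho_0\lesssim\rho_\theta$. It also follows that the cone $\{x\cdot\theta\ge1/2\}$, on which $A=N$, has probability at least a universal $c_0>0$ under $\rho_\theta$.

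\subsection{Verification of the assumptions}

Muckenhoupt's form of the Hardy inequality\cite{muckenhoupt} states that, for a positive weight $\pi$,
\begin{equation}
\label{eq:hardy}
\int_{r_0}^\infty(f-f(r_0))^2\pi\le4B\int_{r_0}^\infty(f')^2\pi,\qquad
B=\sup_{r>r_0}\int_r^\infty\pi\int_{r_0}^r\frac1\pi .
\end{equation}
The mirror image of this statement holds to the left of $r_0$.

Apply it to $\pi_x$ with $r_0\in[\epsilon/2,\epsilon]$. Since $A$ is non-increasing in $r$, the constant to the right of $r_0$ satisfies
\[
B\lesssim\sup_{r>r_0}\,(1+r)e^{-r}\int_{\epsilon/2}^r\frac{e^t}{t}\dd t\lesssim d^2 .
\]
To the left of $r_0$ we have $\pi_x\asymp Nr^2/\epsilon$, and the constant is $\lesssim1$. Each ray has mass $\int\pi_x\dd r\le N$. Comparing $f$ with its mean over the sphere of radius $r_0$, and using the Poincar\'e inequality on that sphere, we obtain
\[
\Var_{\rho_\theta}(f)\lesssim d^2\,\E_{\rho_\theta}|\nabla f|^2+Nr_0^2\int|\nabla f(r_0x)|^2\dd x .
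\]
Now average over $r_0\in[\epsilon/2,\epsilon]$, where $\pi_x(r_0)\asymp Nr_0$. The last term becomes $\lesssim\E_{\rho_\theta}|\nabla f|^2$. Hence \eqref{eq:A1} holds with a constant $a\asymp d^2$.

Since $\log N\le d$, differentiation gives $\|\nabla^2U_\theta\|\lesssim d^3(1+r)^2/r^2$. The controllers $g=\ell=c_1d^{-3/2}r/(1+r)$ are therefore valid for a small universal $c_1$, and
\[
a/g^2\asymp d^5(1+r)^2/r^2 .
\]
Splitting the integral at $r=2\epsilon$ gives, for $1/2\le\alpha\le1$,
\[
\E_{\rho_\theta}\big[(a/g^2)^\alpha\big]\lesssim d^5\big(d^2+N\epsilon^{2-2\alpha}\big).
\]
For $\alpha=1-1/d$ this is $\lesssim d^7$. For $\alpha=1$, the shell $\epsilon/2\le r\le\epsilon$ supplies a matching lower bound, so $K\asymp d^5N$. This proves the first two assertions of Theorem~\ref{thm:lower}.

\subsection{Number of queries}

Suppose that an algorithm has error at most $c_0/4$ and makes at most $n$ queries in expectation, for every $\theta$. Stop it with an arbitrary output if it attempts more than $j=\lceil4n/c_0\rceil$ queries. By Markov's inequality, the stopped algorithm returns a point of the cone $\{x\cdot\theta\ge1/2\}$ with probability at least $c_0/2$.

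Run the stopped algorithm on $U_0$ with the same random numbers, and draw $\theta$ uniformly and independently. The probability that one of its queries or its output lies in the enlarged cone $\{x\cdot\theta\ge1/2-1/d\}$ is $\lesssim(j+1)/N$. Outside this closed cone, $U_\theta$ and $U_0$ agree with all their derivatives. On the complementary event, the two runs therefore coincide and the output misses the cone. Hence $c_0/2\lesssim(j+1)/N$, and
\[
n\gtrsim N\asymp K/(\log K)^5 .
\]
This completes the proof of Theorem~\ref{thm:lower}.

\end{document}
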